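# Standard Runge–Kutta methods as robust low-rank integrators for nearly tangent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runge–Kutta methods fail on the usual equations of dynamical low-rank approximation when singular values are small, and special integrators are therefore used. We show that one can change the equations instead. We give differential equations for the factors of a matrix, tensor train, or tree tensor network. They contain a regularization parameter $\mu\ge0$, and for $\mu=0$ they describe the usual approximation in a different gauge. Suppose that the given vector field is smooth and nonstiff, and tangent to the low-rank manifold up to a small $\varepsilon$ in a fixed neighborhood of the solution. For small $\mu\ge\varepsilon$, the new low-rank vector field is Lipschitz continuous and $O(\mu)$-close to the given one. Every Runge–Kutta method of order $p$, applied unchanged to the factors, then converges to its flow with error $O(h^p)$ and is stable with respect to the initial value. The constants and the stepsize bound depend on the ranks and the size of the tree, but not on the singular values, $\varepsilon$, $\mu$, or the mode sizes. A further error bound, limited by the stage order, replaces tangency by a structural condition on the exact solution alone.

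**Key words.** dynamical low-rank approximation, small singular values, tree tensor network, Runge–Kutta method, regularization

**AMS subject classifications.** 15A69, 65L05, 65L06, 65L70

## 1. Introduction.

Dynamical low-rank approximation [10] replaces a large matrix or tensor differential equation

$$\dot A=F(t,A),\qquad 0\le t\le T,\tag{1.1}$$

by the equation

$$\dot Y=P(Y)F(t,Y)\tag{1.2}$$

on a manifold of fixed rank, where $P(Y)$ projects orthogonally onto the tangent space. For a matrix $Y=USV^*$, this is traditionally written as

$$\dot U=(I-UU^*)FVS^{-1},\qquad \dot V=(I-VV^*)F^*US^{-*},\qquad \dot S=U^*FV.\tag{1.3}$$

Accurate approximations typically have small singular values, and standard integrators then need very small steps on (1.3).

Kieri, Lubich, and Walach [8] proved that the projector-splitting integrators of [13, 14] escape this restriction. If $F$ is bounded, Lipschitz continuous, and tangent to the manifold up to $\varepsilon$ near the solution, and if the initial error is $\delta$, then the error is $O(\delta+\varepsilon+h)$ uniformly in the singular values. They contrast this *robustness* with the behavior of explicit and implicit Runge–Kutta methods.

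Robust integrators have since been constructed one family at a time. The analysis of [8] was extended to tree tensor networks in [3] and to basis-update and Galerkin integrators in [2]. The Strang projector splitting is not robustly of second order [20]. Higher robust orders are obtained by combining time-stepping formulas with truncations, basis augmentations, or splitting steps [6, 9, 16, 21, 22]. For general trees, second order was reached in [11].

The aim of this paper is to show that *under the tangency assumption of* [8], *there is a differential equation for the factors on which every Runge–Kutta method is robust with its full classical order*. For a matrix $Y=X_1X_2^T$ it reads

$$\dot X_1=ZY^*X_1,\qquad \dot X_2^T=X_2^TY^*Z,\qquad\text{where}\quad YY^*Z+ZY^*Y+\mu^2Z=F(t,Y).\tag{1.4}$$

We construct such an equation for every tree tensor network. It induces a closed equation $\dot Y=M(t,Y)$, which is (1.2) when $\mu=0$. For smooth $F$, sufficiently small $\delta,\mu,h$, and $\mu\ge\varepsilon$, we prove for a method of order $p$ that

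$$Y(t)-A(t)=O(\delta+\mu),\qquad Y_n-Y(t_n)=O(h^p),\qquad \partial Y_n/\partial Y_0=O(1).\tag{1.5}$$

These bounds are uniform in the singular values, in $\varepsilon$, and in $\mu$, with no coupling between $h$ and $\mu$. The total error is $O(\delta+\varepsilon+\mu+h^p)$ already under the weaker condition $h\varepsilon\le c\max(\mu,\sigma_{\min})$, where $\sigma_{\min}$ is the smallest nonzero singular value of the numerical solution. Thus even the unregularized equation (1.2) can be integrated by standard methods with large steps as long as $\sigma_{\min}$ is not much smaller than $\varepsilon$.

The robust bounds cited above compare $Y_n$ with $A(t_n)$ and stop decreasing at the level $\varepsilon$. We know of no earlier counterpart to the last two bounds in (1.5). The analysis in [8] deliberately avoids any Lipschitz bound for the tangential part of $F$, and the flow of (1.2) is indeed not uniformly stable (section 4.2). We show that another choice of the tangential part is uniformly Lipschitz continuous.

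Regularization has long been used in quantum dynamics [1, 15], where the choice of gauge has also been studied [12]. The closest error analysis is that of Feischl, Lasser, Lubich, and Nick [4], who regularize general parametrizations. Their stepsize restriction bounds $h$ times the parameter velocity by a multiple of the regularization parameter, and their Lipschitz estimate degenerates as that parameter tends to zero [4, (4.3) and Remark 3.2]. We remove both effects for tree tensor networks by penalizing *relative* changes of the factors. The underlying view of fixed-rank matrices as a group orbit, with metrics inherited from the group, is classical [7, 18]. That tangency at rank-deficient matrices limits the rotation of singular subspaces is used in [21, 22], and Lemma 3.5 below rests on a related observation.

The results have limitations. As in [8], the constants depend on the Lipschitz constant of $F$, so stiff problems are not covered. Unlike those in [8], they depend on the rank: polynomially in the bounds for the distance from $A$, and through a factor $e^{Ct}$ with polynomial $C$ in the last two bounds of (1.5). The methods lack the exactness property of projector splitting. We assume exact arithmetic and report no numerical experiments.

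Section 2 studies the matrix equation (1.4). Section 3 gives the equation for tree tensor networks, and states and proves the error bounds, with matrices as a special case. Section 4 contains three examples on the sharpness of the results.

## 2. A differential equation for the factors of a matrix.

After a small example, we describe (1.4) and prove the matrix estimates on which the analysis rests. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Entries may be real or complex, and derivatives are taken in the real sense.

### 2.1. A motivating example.

Let $F(Y)=GY+YH$ with the $3\times3$ matrices $G=e_2e_1^T$ and $H=e_1e_2^T$, and let $Y_0=\operatorname{diag}(1,\sigma,0)$. The solution $(I+tG)Y_0(I+tH)$ has rank two, and its leading $2\times2$ block has determinant $\sigma$ for all $t$. An Euler step for (1.3) gives

$$S_1=\begin{pmatrix}1&h\\ h&\sigma\end{pmatrix},\qquad \det S_1=\sigma-h^2 .$$

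The small singular value is thus perturbed by about $h^2$, however small it is, and for $h^2=\sigma$ the next step is undefined.

If we instead write $Y=X_1X_2^T$ and integrate $\dot X_1=GX_1$, $\dot X_2^T=X_2^TH$, then every Runge–Kutta stage multiplies the factors by matrices close to the identity. All singular values change by relative amounts $O(h)$. We therefore look for a representation $F\approx GY+YH$ with bounded $G$ and $H$ for general $F$.

### 2.2. The regularized decomposition.

Given matrices $Y,F$ of the same size and $\mu>0$, define

$$\mathcal AZ:=YY^*Z+ZY^*Y+\mu^2Z=F,\qquad G=ZY^*,\quad H=Y^*Z,\quad E=F-GY-YH.\tag{2.1}$$

Then $E=\mu^2Z$, and $(G,H)$ minimizes $\|F-GY-YH\|^2+\mu^2(\|G\|^2+\|H\|^2)$. For $\mu=0$ we use the pseudoinverse of $\mathcal A$, which gives the least squares solution of minimal norm. We call $(G,H,E)$ the *regularized decomposition* of $F$ at $Y$. It is linear in $F$.

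In complete singular vector bases of $Y$, with the singular values padded by zeros,

$$Z_{ij}=\frac{F_{ij}}{\sigma_i^2+\sigma_j^2+\mu^2},\qquad (GY)_{ij}=m_{ij}F_{ij},\qquad m_{ij}=\frac{\sigma_j^2}{\sigma_i^2+\sigma_j^2+\mu^2},\tag{2.2}$$

where fractions with denominator zero are set to zero. Equation (1.4) is $\dot X_1=GX_1$, $\dot X_2^T=X_2^TH$. With the thin singular value decomposition $Y=U\Sigma V^*$, it uses $F$ only through $FV$ and $U^*F$, as (1.3) does.

We also set

$$Y^\sharp=Y^*(YY^*+\mu^2I)^{-1},\qquad \chi=YY^\sharp,$$

with $Y^\sharp=Y^+$, the pseudoinverse, for $\mu=0$.

### 2.3. Bounds for the decomposition.

Call $\nu>0$ *admissible* for $Y$ if $\mu\le\nu\le\max(\mu,\sigma)$ for every nonzero singular value $\sigma$ of $Y$. For such $\nu$,

$$0\le\chi\le I,\qquad \|Y^\sharp Y\|_2\le1,\qquad \|Y^\sharp\|_2\le1/\nu,\qquad \|(I-\chi)Y\|_2\le\mu/2.\tag{2.3}$$

We measure the decomposition by

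$$s=\|G\|+\|H\|+\|E\|/\nu.\tag{2.4}$$

**Lemma 2.1.** *We have $\|GY\|\le\|F\|$. If $F=\bar GY+Y\bar H+R$ with $\|\bar G\|+\|\bar H\|\le\kappa$ and $\|R\|\le\gamma$, then*

$$\|G\|,\|H\|\le\kappa+\gamma/\nu,\qquad \|E\|\le\kappa\mu+\gamma,\qquad s\le3(\kappa+\gamma/\nu).$$

*Proof.* The first bound follows from $0\le m_{ij}\le1$. For the others we use linearity. If $R=0$, minimality gives $\|G\|,\|H\|\le\kappa$ and $\|E\|\le\kappa\mu$. If $F=R$, then (2.2) gives $\|G\|,\|H\|\le\gamma/\nu$ and $\|E\|\le\gamma$. ◻

Here and below, the bars in $\bar G,\bar H$ are labels and do not denote conjugation. The next lemma bounds first derivatives in arbitrary directions.

**Lemma 2.2.** *Let a prime denote differentiation along a curve of pairs $(Y,F)$, with $Y$ of constant rank if $\mu=0$. Then*

$$\|(GY)'\|\le\|F'\|+2s\|Y'\|,\qquad \|\chi'Y\|\le2\|Y'\|,\qquad \|\chi'\|\le2\|Y'\|/\nu .$$

*Proof.* Let $\mu>0$, and let $\mathfrak m$ denote entrywise multiplication by $m_{ij}$, so that $\mathfrak m(W)=(\mathcal A^{-1}W)Y^*Y$. Differentiating $\mathcal AZ=F$ and $GY=ZY^*Y$ yields

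$$(GY)'=\mathfrak m\big(F'-Y'H-YY'^*Z\big)+(I-\mathfrak m)\big(GY'+ZY'^*Y\big).$$

Both $\mathfrak m$ and $I-\mathfrak m$ have norm at most one. The inequalities $m_{ij}\sigma_i\le\sigma_j/2$ and $(1-m_{ij})\sigma_j\le\sigma_i/2+\mu^2/\nu$ give

$$\|\mathfrak m(YY'^*Z)\|\le\tfrac12\|Y'^*G\|,\qquad \|(I-\mathfrak m)(ZY'^*Y)\|\le\tfrac12\|HY'^*\|+\|EY'^*\|/\nu .$$

This proves the first bound. The other two follow from (2.3) and

$$\chi'=(I-\chi)Y'Y^\sharp+(Y^\sharp)^*Y'^*(I-\chi).$$

At fixed rank, $G$, $H$, and $\chi$ depend smoothly on $(Y,F,\mu^2)$ up to $\mu=0$, because only denominators containing a nonzero singular value contribute. The case $\mu=0$ follows by taking the limit. ◻

In multiplicative directions, derivatives of all orders are bounded.

**Lemma 2.3.** *Let $Y=S_1Y_0S_2^T$ with fixed $Y_0$ and $\|S_i-I\|_2\le1/2$. Let $\mathcal P$ be the orthogonal projection onto the orthogonal complement of*

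$$\mathcal K(Y)=\{(G,H,D):GY+YH+\mu D=0\}.$$

(a) *If $F=\bar GY+Y\bar H+\mu\bar D$ and $(G,H,D)=\mathcal P(\bar G,\bar H,\bar D)$, then $(G,H,\mu D)$ is the regularized decomposition of $F$.*

(b) *The operators $\mathcal P$, $\chi$, $Y^\sharp Y$, and $\mu Y^\sharp$ are smooth functions of $(S_1,S_2)$. In operator norms, their $k$th derivatives are bounded by constants depending only on $k$.*

*Proof.* The complement of $\mathcal K(Y)$ consists of the triples $(ZY^*,Y^*Z,\mu Z)$, and $\mathcal P$ preserves the value of $GY+YH+\mu D$. This gives (a).

For (b), let $\mathcal V$ be a fixed subspace and $\mathcal S$ an invertible operator. The orthogonal projection onto $\mathcal S\mathcal V$ is $Q(Q^*Q)^{-1}Q^*$ with $Q=\mathcal S|_{\mathcal V}$. Its derivatives with respect to $\mathcal S$ are therefore bounded in terms of $\|\mathcal S\|_2$ and $\|\mathcal S^{-1}\|_2$, whatever $\mathcal V$ is.

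Now $\mathcal K(Y)$ is the image of $\mathcal K(Y_0)$ under

$$(G,H,D)\mapsto(S_1GS_1^{-1},\;S_2^{-T}HS_2^T,\;S_1DS_2^T),$$

which proves the claim for $\mathcal P$. Likewise, the subspace of all pairs $(Yz,\mu z)$ is the image of the corresponding subspace for $Y_0$ under $\operatorname{diag}(S_1,S_2^{-T})$. The first block column of the projection onto it consists of $\chi$ and $\mu Y^\sharp$. Finally, $Y^\sharp Y$ is the transpose of the operator $\chi$ belonging to $Y^T$. ◻

## 3. Time integration of tree tensor networks.

### 3.1. The differential equations for the cores.

Consider a tree with $d\ge2$ vertices, and write $w\sim v$ for neighbors. Each vertex $v$ carries a tensor index of size $n_v\ge1$, and each edge carries a rank $1\le r_{vw}=r_{wv}\le r$. A core $x_v$ has the index of $v$ and one index of size $r_{vw}$ for each $w\sim v$. Contracting the cores along the edges gives a tensor $Y=\Phi(x)$. Matrices, tensor trains, and Tucker tensors correspond to a single edge, a path, and a star.

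For $w\sim v$, let $\mathcal T_{vw}$ be the branch containing $w$ after removal of the edge $vw$. Let $Y^{vw}$ be the matricization whose row indices are those of $\mathcal T_{vw}$, so that $Y^{wv}=(Y^{vw})^T$. Contracting the cores in $\mathcal T_{vw}$ gives a matrix $X_{vw}$ with $r_{vw}$ columns, and

$$Y^{vw}=X_{vw}X_{wv}^T,\qquad Y=\Big(\bigotimes_{w\sim v}X_{vw}\Big)x_v .\tag{3.1}$$

An operator labeled $vw$ acts on the indices of $\mathcal T_{vw}$, or on the corresponding edge index of a core, and as the identity on all other indices.

Let $\mathcal N$ be the set of tensors with $\operatorname{rank}Y^{vw}=r_{vw}$ on all edges, assumed nonempty. It is a manifold, and the restriction of $\Phi$ to the open dense set $\Phi^{-1}(\mathcal N)$ is a submersion onto it [17]. We assume that no edge is redundant:

$$r_{vw}<n_v\prod_{u\sim v,\;u\ne w}r_{vu}\qquad\text{for all }w\sim v.\tag{3.2}$$

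The weak inequality always holds. In the case of equality we merge $v$ and $w$, which does not increase the storage. The old manifold is open and dense in the new one, so assumption (3.7) below carries over by continuity.

With $\Pi_{vw}$ the orthogonal projection onto the range of $Y^{vw}$, the tangent space projection is

$$P(Y)=\sum_v\bigotimes_{w\sim v}\Pi_{vw}-\sum_{\text{edges }vw}\Pi_{vw}\otimes\Pi_{wv};\tag{3.3}$$

cf. [14, 17]. Indeed, choose a root and pair every other vertex with its edge toward the root. Then (3.3) becomes the sum of the projections onto the usual $d$ mutually orthogonal spaces of gauged variations of single cores.

Let $(G_{vw},H_{vw},E_{vw})$ be the regularized decomposition of $F(t,Y)^{vw}$ at $Y^{vw}$. By symmetry, $H_{vw}=G_{wv}^T$. Our differential equation for the cores is

$$\dot x_v=f_v(t,x):=\Big(\bigotimes_{w\sim v}X_{wv}^T(Y^{vw})^\sharp\Big)W_v,\qquad W_v=F(t,Y)-\sum_{w\sim v}G_{vw}Y .\tag{3.4}$$

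For $d=2$ this is (1.4), since $(GY+E)Y^\sharp=G$. By (3.1), the tensor $Y=\Phi(x)$ satisfies

$$\dot Y=M(t,Y):=\sum_v\Xi_v,\qquad \Xi_v=\Big(\bigotimes_{w\sim v}X_{vw}\Big)f_v=\Big(\bigotimes_{w\sim v}\chi_{vw}\Big)W_v,\tag{3.5}$$

where $\chi_{vw}=Y^{vw}(Y^{vw})^\sharp$. The field $M$ is tangent to $\mathcal N$. For $\mu>0$, the last expression defines it also outside $\mathcal N$.

For $\mu=0$ we have $\chi_{vw}=\Pi_{vw}$ and $\Xi_v=(\bigotimes_w\Pi_{vw})F-\sum_w\Pi_{vw}G_{vw}Y$. By (2.2),

$$\Pi_{vw}G_{vw}Y+\Pi_{wv}G_{wv}Y=(\Pi_{vw}\otimes\Pi_{wv})F .$$

Hence $M=P(Y)F$, and (3.4) is equivalent to (1.2).

No orthogonality is imposed on the cores. Two representations of the same $Y\in\mathcal N$ differ by invertible linear transformations on the edges, and $f$ transforms in the same way as $x$. Runge–Kutta methods commute with linear transformations, so the computed tensors do not depend on the representation of the initial value.

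### 3.2. Error bounds.

To avoid special cases at the endpoints, let $A(t)$ solve (1.1) for $-1\le t\le T+1$. Fix $0<\rho\le1$. On the tube $\|Y-A(t)\|<\rho$, let $F$ be continuous with

$$\|F(t,Y)-F(t,\widetilde Y)\|\le L\|Y-\widetilde Y\|,\qquad \|F(t,Y)\|\le B,\qquad \|A(t)\|\le B.\tag{3.6}$$

The tangency assumption of [8], in its local form, is that for some $0\le\varepsilon\le1$,

$$\|(I-P(Y))F(t,Y)\|\le\varepsilon\qquad\text{for all }(t,Y)\text{ in the tube with }Y\in\mathcal N .\tag{3.7}$$

The initial value $Y_0\in\mathcal N$ satisfies $\|Y_0-A(0)\|\le\delta$.

We apply an arbitrary Runge–Kutta method of classical order $p\ge1$, with nodes $c_i=\sum_j\alpha_{ij}$, to (3.4):

$$x^{(i)}=x^n+h\sum_j\alpha_{ij}f(t_n+c_jh,x^{(j)}),\qquad x^{n+1}=x^n+h\sum_ib_if(t_n+c_ih,x^{(i)}).\tag{3.8}$$

We set $t_n=nh\le T$ and $Y_n=\Phi(x^n)$. Whenever this method is used, we assume that the derivatives of $F$ with respect to $(t,Y)$ up to order $2p+2$ are continuous and bounded on the tube.

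Throughout, $C$ and $1/c$ denote positive constants bounded by polynomials in $d$ and $r$. These polynomials depend only on $L$, $B$, $\rho$ and, where relevant, on the derivative bounds and the method. *They do not depend on any singular value, nor on $\varepsilon$, $\mu$, $\delta$, $h$, $T$, or the sizes $n_v$.* In each theorem we assume that the stated bound for the distance from $A$ is at most $\rho/4$ at time $T$.

**Theorem 3.1.** *Assume* (3.6), (3.7), *and $\mu\ge\varepsilon$. For $0\le t\le T$ and $Y,\widetilde Y\in\mathcal N$ within distance $\rho/2$ of $A(t)$,*

$$\|M(t,Y)-F(t,Y)\|\le C\mu,\qquad \|M(t,Y)-M(t,\widetilde Y)\|\le C\|Y-\widetilde Y\| .$$

*Equation* (3.4) *has a unique solution on $[0,T]$. It satisfies $Y(t)=\Phi(x(t))\in\mathcal N$ and*

$$\|Y(t)-A(t)\|\le e^{Lt}(\delta+Ct\mu).$$

Let $\sigma_{\min}(Y)$ be the smallest nonzero singular value among all the matrices $Y^{vw}$. The following is our main result.

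**Theorem 3.2.** *Assume* (3.6), (3.7), *the above smoothness of $F$, and $h\le c$.*

(a) *Let $\mu\ge0$, and suppose that in every step*

$$h\varepsilon\le c\max\big(\mu,\sigma_{\min}(Y_n)\big).\tag{3.9}$$

*Then fixed-point iteration started at $x^n$ converges to a solution of the stage equations. The resulting approximations lie in $\mathcal N$ and satisfy*

$$\|Y_n-A(t_n)\|\le e^{Lt_n}\big(\delta+Ct_n(\varepsilon+\mu+h^p)\big).\tag{3.10}$$

(b) *If $\mu\ge\varepsilon$, then* (3.9) *holds automatically, and in addition*

$$\|Y_n-Y(t_n)\|\le Ce^{Ct_n}h^p,\qquad \Big\|\frac{\partial Y_n}{\partial Y_0}\,\xi\Big\|\le e^{Ct_n}\|\xi\|\quad\text{for all }\xi\in T_{Y_0}\mathcal N .\tag{3.11}$$

Assumption (3.7) concerns all low-rank tensors near the solution. It can be replaced by a condition on the solution itself: for all $w\sim v$ and all $t$,

$$\big\|\dot A(t)^{vw}-\mathsf G_{vw}(t)A(t)^{vw}-A(t)^{vw}\mathsf H_{vw}(t)\big\|\le\varepsilon,\tag{3.12}$$

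where $\mathsf G_{vw}$, $\mathsf H_{vw}$, and their derivatives up to order $2p+1$ are continuous and have spectral norm at most $\kappa_0$.

**Theorem 3.3.** *Assume* (3.6), (3.12), *and the above smoothness of $F$, and let $C,c$ depend also on $\kappa_0$. Let the method have stage order $q$, and put $k=\min(p,q+1)$. There is an $\omega$, depending only on $d$, $L$, $\kappa_0$, and the method, with the following property. If*

$$\mu\ge\delta+\varepsilon+h^k\qquad\text{and}\qquad h\le ce^{-\omega T},$$

*then the equations* (3.8) *have a solution with $Y_n\in\mathcal N$ and*

$$\|Y_n-A(t_n)\|\le Ce^{\omega t_n}\mu .$$

Theorem 3.3 covers the example $A(t)=e^{tW_1}e^tD(e^{tW_2})^T$, $D=\operatorname{diag}(2^{-j})$, of [8, section 2.1], with $\varepsilon=0$ and $\delta\le2^{-r}$. There the classical Runge–Kutta method on (1.3) was observed to need stepsizes proportional to $2^{-r}$. On (1.4) with $\mu=2^{-r}+h^2$, the same method has error $O(2^{-r}+h^2)$, subject to the smallness convention above. The error constant and the inverse of the stepsize bound grow only polynomially with $r$.

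### 3.3. Proof of Theorem 3.1.

We first carry the matrix bounds over to the tree. We then introduce local coordinates and show that (3.7) provides the decompositions needed in Lemma 2.1.

Let $\nu$ be admissible for all $Y^{vw}$, and let $s$ now be the maximum of (2.4) over all pairs $w\sim v$. On $\mathcal N$ we take $\nu=\nu(Y)=\max(\mu,\sigma_{\min}(Y))$ unless stated otherwise. We say that $F$ has a *$(\kappa,\gamma)$-decomposition* at $Y$ if, for all $w\sim v$,

$$F^{vw}=\bar G_{vw}Y^{vw}+Y^{vw}\bar H_{vw}+R_{vw},\qquad \|\bar G_{vw}\|+\|\bar H_{vw}\|\le\kappa,\quad \|R_{vw}\|\le\gamma .\tag{3.13}$$

For $u\ne w$, the operator $G_{vu}$ acts on column indices of $Y^{vw}$. Therefore

$$W_v^{vw}=Y^{vw}J_{vw}+E_{vw},\qquad J_{vw}=H_{vw}-\sum_{u\sim v,\;u\ne w}(G_{vu}\otimes I)^T,\qquad \|J_{vw}\|_2\le ds .\tag{3.14}$$

This identity is the reason for the choice of $W_v$: it holds on all edges at $v$ simultaneously.

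Given (3.13), let $(\widetilde G_{vw},\widetilde H_{vw},\widetilde E_{vw})$ be the regularized decomposition of $F^{vw}-R_{vw}$. Form $\widetilde J_{vw}$ from these matrices as in (3.14), and let $\widetilde W_{vw}$ be the tensor with $vw$-matricization $Y^{vw}\widetilde J_{vw}+\widetilde E_{vw}$. Identifying matrices with tensors, we obtain from Lemma 2.1

$$W_v-\widetilde W_{vw}=R_{vw}-\sum_{u\sim v}(G_{vu}-\widetilde G_{vu})Y,\qquad \|W_v-\widetilde W_{vw}\|\le d\gamma .\tag{3.15}$$

**Lemma 3.4.** (a) *If $F$ has a $(\kappa,\gamma)$-decomposition at $Y\in\mathcal N$, then $\|M-F\|$ and all $\|\Xi_v-W_v\|$ are at most $3d^2(\sqrt r\,\kappa\mu+\gamma)$.*

(b) *Along a curve of tensors $(Y,F)$, with $Y\in\mathcal N$ if $\mu=0$, we have $\|\Xi_v'\|\le d\|F'\|+3d^2s\|Y'\|$.*

*Proof.* (a) Lemma 2.1 gives $\|\widetilde J_{vw}\|_2\le d\kappa$ and $\|\widetilde E_{vw}\|\le\kappa\mu$. With (2.3) and (3.15), this yields

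$$\|(I-\chi_{vw})W_v\|\le d(\sqrt r\,\kappa\mu+\gamma).$$

For fixed $v$ the $\chi_{vw}$ are commuting contractions, so $\|\Xi_v-W_v\|\le\sum_{w\sim v}\|(I-\chi_{vw})W_v\|$. Since $G_{vw}Y+G_{wv}Y=F-E_{vw}$ and the tree has $d-1$ edges,

$$\sum_vW_v=F+\sum_{\text{edges }vw}E_{vw}.$$

Summing the bounds and using $\|E_{vw}\|\le\kappa\mu+\gamma$ proves (a).

(b) Lemma 2.2 gives $\|W_v'\|\le d\|F'\|+2ds\|Y'\|$. Together with (3.14) it also gives $\|\chi_{vw}'W_v\|\le2(d+1)s\|Y'\|$. The product rule in (3.5) completes the proof. ◻

*Local coordinates.* Fix any $t_0\in[0,T]$ and any $Y_0=\Phi(x^0)\in\mathcal N$ with $\|Y_0-A(t_0)\|\le\rho/2$; these need not be the initial data. As in the canonical form of [19], take singular value decompositions

$$Y_0^{vw}=U^0_{vw}\Sigma_{vw}(U^0_{wv})^T,\qquad \Sigma_{vw}=\Sigma_{wv},$$

on all edges. Then $X_{vw}(x^0)=U^0_{vw}T_{vw}$ with invertible matrices satisfying $T_{vw}T_{wv}^T=\Sigma_{vw}$. Keeping $T_{vw}$ and $\Sigma_{vw}$ fixed, we put

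$$a_v=\Big(\bigotimes_{w\sim v}T_{vw}\Big)x_v,\qquad U_{vw}=X_{vw}T_{vw}^{-1}.$$

The linear change of variables $x\mapsto a$ is used only in the analysis. We continue to write $Y=\Phi(a)$, and (3.1) becomes

$$Y^{vw}=U_{vw}\Sigma_{vw}U_{wv}^T,\qquad Y=\Big(\bigotimes_{w\sim v}U_{vw}\Big)a_v .\tag{3.16}$$

We use an *absolute* and a *relative* norm,

$$\|a\|=\max_v\|a_v\|,\qquad |a|=\max_{w\sim v}\|\Sigma_{vw}^{-1}a_v\| .$$

They satisfy $\|a\|\le(B+1)|a|$, but there is no uniform reverse inequality. We work on

$$\Omega=\{(t,a):|t-t_0|\le\eta,\ |a-a^0|\le\eta\},\qquad \eta=\frac{\rho}{24d^2(B+1)} .$$

A map on $\Omega$ is called *uniformly smooth* if it and its derivatives up to order $m$, with respect to the norm $\max(|t|,|a|)$, are bounded by $C$. Here $m=0$ for Theorem 3.1 and $m=2p+1$ otherwise. Values are measured in the Frobenius norm unless another norm is named.

Let $Q_{wv}$ be the matricization of $\Sigma_{vw}^{-1}a_v$ that has the edge $vw$ as its column index. The definitions give

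$$U_{wv}=\Big(I\otimes\bigotimes_{u\sim v,\;u\ne w}U_{vu}\Big)Q_{wv}.$$

At $a^0$ the matrix $Q_{wv}$ has orthonormal columns, and it changes by at most $|a-a^0|$. Thus each $U_{vw}$ is a product of at most $d$ such matrices, tensored with identities. It is uniformly smooth, and

$$\|U_{vw}-U^0_{vw}\|_2\le(1+\eta)^d-1\le1/(4d).$$

Consequently, tensor products of at most $d$ of the $U_{vw}$ or their pseudoinverses have spectral norm at most $2$. The map $\Phi$ is uniformly smooth and takes values in $\mathcal N$. On $\Omega$,

$$\|D\Phi(a)z\|\le2d\|z\|,\qquad \nu(Y)\ge\tfrac12\nu(Y_0),\qquad \|Y-A(t)\|\le\|Y_0-A(t_0)\|+\rho/8 .\tag{3.17}$$

Moreover,

$$Y^{vw}=S_{vw}Y_0^{vw}S_{wv}^T,\qquad S_{vw}=I+(U_{vw}-U^0_{vw})(U^0_{vw})^*,\qquad \|S_{vw}-I\|_2\le1/8,\tag{3.18}$$

so that Lemma 2.3 applies on every edge.

In these coordinates (3.4) reads $\dot a=\varphi(t,a)$, with $\varphi_v=(\bigotimes_wU_{vw}^+\chi_{vw})W_v$. Since $U_{vw}^+\chi_{vw}=\Sigma_{vw}U_{wv}^T(Y^{vw})^\sharp$, we have

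$$\Sigma_{vw}^{-1}\varphi_v=\Big(U_{wv}^T(Y^{vw})^\sharp\otimes\bigotimes_{u\sim v,\;u\ne w}U_{vu}^+\chi_{vu}\Big)W_v .\tag{3.19}$$

By (3.14) and (2.3), $\|(Y^{vw})^\sharp W_v^{vw}\|_2\le(d+1)s$. As $U_{wv}^T$ has at most $r$ rows, it follows that

$$|\varphi(t,a)|\le Cs\qquad\text{on }\Omega .\tag{3.20}$$

**Lemma 3.5.** *Under* (3.6) *and* (3.7), *the tensor $F(t,\Phi(a))$ has a $(C,C\varepsilon)$-decomposition at $\Phi(a)$ for all $(t,a)\in\Omega$, with uniformly smooth $\bar G_{vw}$, $\bar H_{vw}$, and $R_{vw}$.*

*Proof.* Fix $w\sim v$ and identify tensors with their $vw$-matricizations. Write $\ell=r_{vw}$, $S_1=S_{vw}$, and $S_2=S_{wv}$. Choose orthonormal bases in which $Y_0$ is diagonal, with entries $\sigma_1\ge\dots\ge\sigma_\ell>\sigma_{\ell+1}=0$.

For $0\le k\le\ell$, let $Y_0^{[k]}$ retain the first $k$ of these entries, and let $Y^{[k]}=S_1Y_0^{[k]}S_2^T$. Let $\mathcal I$ be the set of $k$ with $\sigma_{k+1}\le\rho/(8\sqrt r)$; it contains $\ell$. For $k\in\mathcal I$ we have $\|Y-Y^{[k]}\|\le\rho/4$, so $Y^{[k]}$ lies in the tube.

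(i) We first show that $F$ is nearly tangent at these rank-deficient points. With $\Pi_k$ and $\Pi_k'$ the orthogonal projections onto the ranges of $Y^{[k]}$ and of its transpose, we claim that

$$\big\|\big((I-\Pi_k)\otimes(I-\Pi_k')\big)F(t,Y^{[k]})\big\|\le(r+1)\varepsilon\qquad\text{for }k\in\mathcal I .\tag{3.21}$$

Let $\mathcal U$ be the range of $I\otimes\bigotimes_{u\sim w,\,u\ne v}U_{wu}$, and define $\mathcal U'$ with $v$ and $w$ interchanged. By (3.2), both spaces have dimension greater than $\ell$. Every matrix of rank $\ell$ in $\mathcal U\otimes\mathcal U'$ is obtained by changing only the cores at $v$ and $w$. It is therefore a limit of elements of $\mathcal N$, and its two range projections $\Pi,\Pi'$ are the limits of theirs. Since $(I-\Pi_{vw})\otimes(I-\Pi_{wv})$ annihilates tangent vectors of $\mathcal N$, assumption (3.7) gives

$$\big\|\big((I-\Pi)\otimes(I-\Pi')\big)F\big\|\le\varepsilon\tag{3.22}$$

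at every such matrix in the tube.

Now extend the two ranges of $Y^{[k]}$ arbitrarily to $\ell$-dimensional subspaces of $\mathcal U$ and $\mathcal U'$. The matrix $Y^{[k]}$ is a limit of matrices with exactly these ranges. Hence (3.22) holds at $Y^{[k]}$ for every such pair of extensions.

Choose the two extensions independently and uniformly at random. With $N=\dim\mathcal U$,

$$\mathbb E(I-\Pi)\ge\frac{N-\ell}{N-k}(I-\Pi_k)\ge\frac1{r+1}(I-\Pi_k),$$

and likewise for $\Pi'$. Taking the expectation of the square of (3.22) proves (3.21).

(ii) Put $\widehat F_k=S_1^{-1}F(t,Y^{[k]})S_2^{-T}$ for $k\in\mathcal I$. These maps are uniformly smooth. The rows of $S_1^{-1}$ with index greater than $k$ annihilate the range of $Y^{[k]}$, and correspondingly for $S_2^{-1}$. By (3.21), the block $i,j>k$ of $\widehat F_k$ therefore has norm at most $2(r+1)\varepsilon$.

For $k<\ell$, let $\Lambda_k$ retain the entries with $\min(i,j)=k+1$. Let $\Lambda_\ell$ retain those with $\min(i,j)>\ell$. Then

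$$\widehat R=\sum_{k\in\mathcal I}\Lambda_k\widehat F_k$$

is uniformly smooth and bounded by $C\varepsilon$. Since the $\Lambda_k$ sum to the identity,

$$\widehat F_\ell-\widehat R=\sum_{k<\ell}\sigma_{k+1}\Lambda_kK_k,\qquad K_k=\begin{cases}(\widehat F_\ell-\widehat F_k)/\sigma_{k+1},&k\in\mathcal I,\\ \widehat F_\ell/\sigma_{k+1},&k\notin\mathcal I .\end{cases}$$

Each $K_k$ is uniformly smooth. For $k\notin\mathcal I$ this holds because $1/\sigma_{k+1}\le8\sqrt r/\rho$. For $k\in\mathcal I$ we use $\|Y_0-Y_0^{[k]}\|\le\sqrt r\,\sigma_{k+1}$, together with the Lipschitz condition if $m=0$, and otherwise with

$$F(t,Y)-F(t,Y^{[k]})=\int_0^1D_YF\big(t,Y^{[k]}+\theta(Y-Y^{[k]})\big)\big[S_1(Y_0-Y_0^{[k]})S_2^T\big]\,d\theta .$$

The matrix $\Lambda_kK_k$ is the sum of one matrix supported in column $k+1$ and one supported in row $k+1$. On the first, multiplication by $\sigma_{k+1}$ is multiplication by $Y_0$ from the right; on the second, from the left. Thus

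$$\widehat F_\ell=\widehat GY_0+Y_0\widehat H+\widehat R$$

with uniformly smooth square matrices $\widehat G,\widehat H$. It remains to set $\bar G=S_1\widehat GS_1^{-1}$, $\bar H=S_2^{-T}\widehat HS_2^T$, and $R=S_1\widehat RS_2^T$. ◻

*Proof of Theorem* 3.1. Lemmas 3.5 and 3.4(a) give $\|M-F\|\le C\mu$. This and (3.6) imply the Lipschitz bound when $\|Y-\widetilde Y\|\ge\mu$.

If $\|Y-\widetilde Y\|<\mu$, keep the matrices $\bar G_{vw},\bar H_{vw}$ belonging to $Y$ fixed along the segment from $Y$ to $\widetilde Y$. They give a $(C,C\mu)$-decomposition at every point of the segment. Lemma 2.1 with $\nu=\mu$ shows that $s\le C$ there. Since $F$ is absolutely continuous along the segment, integrating Lemma 3.4(b) gives the Lipschitz bound.

On every $\Omega$ we have $s\le C$, and hence $|\varphi|\le C$ by (3.20). The solution, which is unique by local Lipschitz continuity, thus continues in $\mathcal N$ for a time $\eta/C$ from every point within distance $\rho/2$ of $A$. Grönwall's inequality gives the error bound, and with it existence up to time $T$. ◻

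### 3.4. Proof of Theorem 3.2.

The classical error analysis needs bounds for higher derivatives of $\varphi$, and we have no uniform such bounds in either norm. Two properties take their place:

- In the absolute norm, $\varphi$ is Lipschitz continuous.
- In the absolute norm, $\varphi$ is $O(\varepsilon)$-close to a field that is uniformly smooth in the relative norm.

**Lemma 3.6.** *On $\Omega$ we have $\|D_a\varphi(t,a)z\|\le C(1+s)\|z\|$.*

*Proof.* Differentiating $\Xi_v=(\bigotimes_wU_{vw})\varphi_v$ in the direction $z$ gives

$$\Big(\bigotimes_wU_{vw}\Big)\varphi_v'=\Xi_v'-\sum_{w\sim v}\Big(U_{vw}'\Sigma_{vw}\otimes\bigotimes_{u\ne w}U_{vu}\Big)\Sigma_{vw}^{-1}\varphi_v .$$

By Lemma 3.4(b) and (3.17), $\|\Xi_v'\|\le C(1+s)\|z\|$. By (3.16), $U_{vw}'\Sigma_{vw}U_{wv}^T$ is the derivative of $Y^{vw}$ when only the cores in $\mathcal T_{vw}$ are varied. Hence $\|U_{vw}'\Sigma_{vw}\|\le4d\|z\|$, and (3.20) finishes the proof. ◻

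In the next two lemmas we do not assume (3.7). We assume only an identity of the form (3.13) on $\Omega$ with uniformly smooth $\bar G_{vw},\bar H_{vw}$, and we write

$$\gamma(t,a)=\max_{w\sim v}\|R_{vw}(t,a)\| .$$

**Lemma 3.7.** *There is a field $g$ on $\Omega$, uniformly smooth with values in the relative norm, such that*

$$\|\varphi(t,a)-g(t,a)\|\le2d^2\gamma(t,a).$$

*Proof.* For $w\sim v$ put $g_{vw}=(\bigotimes_{u\sim v}U_{vu}^+\chi_{vu})\widetilde W_{vw}$. By (3.15), $\|\varphi_v-g_{vw}\|\le2d\gamma$.

Lemma 2.3 and (3.18) show that

$$(\widetilde G_{vw},\widetilde H_{vw},\widetilde D_{vw})=\mathcal P(\bar G_{vw},\bar H_{vw},0)$$

is uniformly smooth, with $\widetilde E_{vw}=\mu\widetilde D_{vw}$. By the same lemma,

$$(Y^{vw})^\sharp\,\widetilde W_{vw}^{\,vw}=(Y^{vw})^\sharp Y^{vw}\widetilde J_{vw}+\mu(Y^{vw})^\sharp\widetilde D_{vw}\tag{3.23}$$

is uniformly smooth in the spectral norm. Formula (3.19), with $\widetilde W_{vw}$ in place of $W_v$, now shows that $\Sigma_{vw}^{-1}g_{vw}$ is uniformly smooth.

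It remains to combine the edges at $v$. An entry of a core has one index for each adjacent edge, and that index selects a diagonal entry of $\Sigma_{vw}$. For each entry, choose a neighbor $w$ for which this singular value is smallest, and take that entry of $g_v$ from $g_{vw}$. The choice does not depend on $(t,a)$.

For every $u\sim v$, each entry of $\Sigma_{vu}^{-1}g_v$ is then a constant in $[0,1]$ times the corresponding entry of one of the $\Sigma_{vw}^{-1}g_{vw}$. This proves uniform smoothness. Finally, $\|\varphi_v-g_v\|\le\sum_w\|\varphi_v-g_{vw}\|\le2d^2\gamma$. ◻

Let $\widehat a(t)$ solve $\dot{\widehat a}=g(t,\widehat a)$ with $\widehat a(t_0)=a^0$. Let $\widehat a^{(i)}$ and $\widehat a^1$ be the stages and the result of one Runge–Kutta step for this equation, and put $t^{(i)}=t_0+c_ih$. For $h\le c$ all these lie in $\Omega$, and the classical theory [5, Chapter II] gives

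$$|\widehat a^1-\widehat a(t_0+h)|\le Ch^{p+1},\qquad |\widehat a^{(i)}-\widehat a(t^{(i)})|\le Ch^{\min(p,q+1)},\tag{3.24}$$

where $q$ is the stage order. The constants have the required form: repeated differentiation of the differential equation and of the stage equations bounds all $h$-derivatives up to order $m$ by polynomials in the bounds for $g$, in any norm and any dimension.

By Lemmas 3.4(a) and 3.7 and by (3.17), the curve $\widehat Y(t)=\Phi(\widehat a(t))$ satisfies

$$\big\|\dot{\widehat Y}-F(t,\widehat Y)\big\|\le C\mu+7d^3\gamma(t,\widehat a(t)).\tag{3.25}$$

Let $\beta=\max\big(\sum_i|b_i|,\ \max_i\sum_j|\alpha_{ij}|\big)$.

**Lemma 3.8.** *Let $\gamma_*\ge\max_i\gamma(t^{(i)},\widehat a^{(i)})$. If $h\le c$ and $h\gamma_*\le c\,\nu(Y_0)$, then the stage equations for $\varphi$ have a solution in $\Omega$. The result $a^1$ of the step satisfies*

$$|a^1-a^0|\le\eta,\qquad \|a^1-\widehat a^1\|\le4\beta d^2h\gamma_* .$$

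*Proof.* Consider the nonempty closed convex set of stage vectors with

$$|a^{(i)}-a^0|\le\eta,\qquad \|a^{(i)}-\widehat a^{(i)}\|\le\gamma_*\qquad\text{for all }i .$$

By (3.17), the matrices $\bar G_{vw},\bar H_{vw}$ belonging to $(t^{(i)},\widehat a^{(i)})$ give a $(C,C\gamma_*)$-decomposition at $(t^{(i)},a^{(i)})$. Lemma 2.1 yields $s\le C(1+\gamma_*/\nu(Y_0))$ on this set.

For small $c$, (3.20) and Lemma 3.6 now show that $\beta h|\varphi|\le\eta/2$ and that $\beta h\varphi$ has Lipschitz constant at most $1/2$ in the absolute norm. Put $\Delta=\max_i\|a^{(i)}-\widehat a^{(i)}\|$. By Lemma 3.7, the fixed-point map of the stage equations produces stages at distance at most

$$\tfrac12\Delta+2\beta d^2h\gamma_*\le\gamma_*$$

from the $\widehat a^{(i)}$. It is therefore a contraction of the set into itself, and its fixed point has $\Delta\le4\beta d^2h\gamma_*$. The same estimates with the weights $b_i$ give the bounds for $a^1$. ◻

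*Proof of Theorem* 3.2(a). Center the coordinates at the beginning of the step. By Lemma 3.5 we may take $\gamma_*=C\varepsilon$, and (3.9) then gives the hypothesis of Lemma 3.8. The bound $s\le C(1+\varepsilon/\nu(Y_0))$ holds here on all of $\Omega$. Hence the fixed-point map is a contraction on the whole product of the balls $|a^{(i)}-a^0|\le\eta$, and the iteration started at $a^0$ converges to the solution of Lemma 3.8.

That lemma, (3.24), and (3.17) give $\|Y_1-\widehat Y(t_0+h)\|\le Ch(\varepsilon+h^p)$. With (3.25) and Grönwall's inequality we obtain, in every step,

$$\|Y_{n+1}-A(t_{n+1})\|\le e^{Lh}\big(\|Y_n-A(t_n)\|+Ch(\varepsilon+\mu+h^p)\big).$$

Induction proves (3.10) and keeps $Y_n$ within distance $\rho/4$ of $A(t_n)$. ◻

To remove the term $\varepsilon$ in part (b), we use the Landau–Kolmogorov inequality. For a $C^m$ map $u$ on a ball of radius at least $\lambda$ in a normed space,

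$$\sup\|D^ku\|\le C_m\big(\lambda^{-k}\sup\|u\|+\lambda^{m-k}\sup\|D^mu\|\big),\qquad 0\le k\le m,\tag{3.26}$$

where $C_m$ depends only on $m$. This follows from the one-dimensional case: apply it on diameters of subballs of radius $\lambda$, polarize, and use Taylor expansion about their centers.

*Proof of Theorem* 3.2(b). Now $s\le C$ on $\Omega$. Let $a(t)$ solve $\dot a=\varphi(t,a)$ with $a(t_0)=a^0$, and regard the numerical results as functions of $h\in[0,c]$. We claim that

$$u(h)=\big(a^1(h)-a(t_0+h)\big)-\big(\widehat a^1(h)-\widehat a(t_0+h)\big)$$

satisfies

$$\|u(h)\|\le Ch^{p+1}.\tag{3.27}$$

Lemma 3.8 bounds $a^1-\widehat a^1$, while Lemmas 3.6 and 3.7 with Grönwall's inequality bound $a-\widehat a$. Together they give

$$\|u(h)\|\le C\varepsilon h .\tag{3.28}$$

We may thus assume $\varepsilon>0$. Put $\tau=\varepsilon^{1/m}\le1$, where $m=2p+1$. For $h\ge c\tau$ we have $\varepsilon\le\tau^p\le Ch^p$, and (3.27) follows from (3.28).

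For $h\le c\tau$ we need derivatives of $\varphi$. Apply (3.26) to $R_{vw}$ with $\lambda=\eta\tau$. Since $\mu\ge\varepsilon$, we obtain $\|D^k(R_{vw}/\mu)\|\le C\tau^{-k}$ for $k\le m$. By Lemma 2.3, the same bounds hold for

$$(G_{vw},H_{vw},E_{vw}/\mu)=\mathcal P(\bar G_{vw},\bar H_{vw},R_{vw}/\mu).$$

Using (3.23) without tildes in (3.19), we find $|D^k\varphi|\le C\tau^{-k}$ for $k\le m$.

After rescaling $t-t_0$ and $a-a^0$ by $1/\tau$, the field $\varphi$ is therefore uniformly smooth. The derivative bounds noted after (3.24) apply to the rescaled equation, and scaling back gives $\|u^{(m)}\|\le C\tau^{1-m}$ on $[0,c\tau]$. On the same interval, (3.28) gives $\|u\|\le C\tau^{m+1}$. A second application of (3.26), now with $\lambda=c\tau^2/2$, yields

$$\|u^{(p+1)}\|\le C\big(\tau^{-2(p+1)}\tau^{m+1}+\tau^{2(m-p-1)}\tau^{1-m}\big)=2C .$$

Since the method has order $p$, the derivatives of $u$ up to order $p$ vanish at $0$. Taylor's theorem proves (3.27).

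By (3.24) and (3.17), the local error with respect to (3.5) is thus at most $Ch^{p+1}$. The solution of (3.5) starting from $Y_n$ stays within distance $\rho/2$ of $A$ during the step. The Lipschitz bound of Theorem 3.1 therefore gives

$$\|Y_{n+1}-Y(t_{n+1})\|\le e^{Ch}\|Y_n-Y(t_n)\|+Ch^{p+1},$$

which proves the first bound in (3.11).

For the second bound, let $\xi\in T_{Y_0}\mathcal N$. The orthogonal decomposition described after (3.3) provides $z$ with $D\Phi(a^0)z=\xi$ and $\|z\|\le\|\xi\|$. The fixed-point map remains a contraction of the same set for nearby starting values, so $a^1$ depends differentiably on the starting value. Let $z^1$ be its derivative in the direction $z$.

Differentiating (3.8) and using Lemma 3.6 gives $\|z^1-z\|\le Ch\|z\|$. Since $|a^1-a^0|\le Ch$, each $U_{vw}$ changes by at most $Ch$ during the step. As $D\Phi(a)z=\sum_v(\bigotimes_wU_{vw})z_v$, we conclude that

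$$\|D\Phi(a^1)z^1-\xi\|\le Ch\|\xi\| .$$

The derivative of each step thus has norm at most $1+Ch$, and the chain rule completes the proof. ◻

### 3.5. Proof of Theorem 3.3.

In this proof $\omega\ge1$ denotes constants depending only on $d$, $L$, $\kappa_0$, and the method. Center $\Omega$ at $(t_n,Y_n)$ and put $e_n=\|Y_n-A(t_n)\|$. Choose

$$\bar G_{vw}=\mathsf G_{vw}(t)\Pi_{vw},\qquad \bar H_{vw}=\Pi_{wv}^T\mathsf H_{vw}(t).$$

These maps are uniformly smooth, because $\Pi_{vw}=U_{vw}U_{vw}^+$. By (3.6) and (3.12), the remainder in (3.13) satisfies

$$\gamma(t,a)\le\varepsilon+(L+2\kappa_0)\|\Phi(a)-A(t)\| .$$

Since $\varepsilon\le\mu$, (3.25) and Grönwall's inequality give

$$\|\widehat Y(t)-A(t)\|\le(1+\omega h)e_n+Ch\mu\qquad\text{for }|t-t_n|\le\beta h .$$

By the stage bound in (3.24) and $h^k\le\mu$, we may take $\gamma_*=\omega e_n+C\mu$ in Lemma 3.8. Provided that $h\gamma_*\le c\mu$, that lemma and (3.24) yield

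$$e_{n+1}\le\|\widehat Y(t_{n+1})-A(t_{n+1})\|+Ch^{p+1}+8\beta d^3h\gamma_*\le(1+\omega h)e_n+Ch\mu .$$

With $e_0\le\mu$, this recursion gives $e_n\le Ce^{\omega t_n}\mu$. That bound in turn implies $h\gamma_*\le c\mu$ for $h\le ce^{-\omega T}$, after decreasing the last constant $c$. The theorem follows by induction. ◻

### 3.6. Remarks and extensions.

**3.6.1. Evaluating the right-hand side.** In the coordinates centered at the point of evaluation, (3.4) reads

$$\varphi_v=\Big(\bigotimes_{w\sim v}\Sigma_{vw}^2(\Sigma_{vw}^2+\mu^2I)^{-1}\Big)\Big(\Big(\bigotimes_{w\sim v}U_{vw}^*\Big)F-\sum_{w\sim v}Z_{vw}\Sigma_{vw}\,a_v\Big),$$

where $Z_{vw}$ is the leading $r_{vw}\times r_{vw}$ block in (2.2). One needs the same contractions of $F$ as for (3.3), orthogonalization sweeps, and one small singular value decomposition per edge. No rank is ever increased or truncated.

**3.6.2. Choosing $\mu$ without knowing $\varepsilon$.** Consider an explicit method under the assumptions of Theorem 3.2, without (3.9). At each stage, take the smallest $\mu\in\{h^p,2h^p,4h^p,\dots\}$ for which $|\varphi|\le h^{-1/2}$, in the relative norm at the beginning of the step. Then

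$$\|Y_n-A(t_n)\|\le e^{Lt_n}\big(\delta+Ct_n(\varepsilon+h^p)\big).$$

To see this, note that the stages remain in $\Omega$ for $h\le c$. By (3.20) the test is passed whenever $\mu\ge\varepsilon$, so the chosen values are at most $2\mu_*$, where $\mu_*=\varepsilon+h^p$.

By (2.2), $G_{vw}Y$ differs from its value at $\mu=0$ by at most $\|E_{vw}\|$. With Lemmas 2.1, 3.4(a), and 3.5, it follows that for all $\mu\le2\mu_*$ the tensor $\Xi_v$ is within $C\mu_*$ of $W_v|_{\mu=0}$. The corresponding fields $\varphi$ therefore differ by at most $C\mu_*$ in the absolute norm. By Lemma 3.6, the step differs by at most $Ch\mu_*$ from the step with the fixed parameter $\mu_*$, and the proof of (3.10) applies.

**3.6.3. Growth of singular values.** For $\mu\ge\varepsilon$, (3.18) and (3.20) show that each singular value of $Y(t)^{vw}$ changes by at most a factor $2$ in a time $c$. Equation (3.4) thus cannot follow a singular value that rises quickly from zero. Assumption (3.7) already excludes such solutions, whichever integrator is used. Indeed, Theorem 3.1 with $\mu=\varepsilon$ and Weyl's inequality give

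$$\sigma_j(A(t)^{vw})\le Ce^{Ct}\big(\sigma_j(A(0)^{vw})+\delta+\varepsilon\big)\qquad\text{for all }j .$$

## 4. Examples.

In the following three matrix examples $F$ is constant.

### 4.1. The stepsize condition.

Let $r=1$ and $F=\varepsilon(e_1e_2^T+e_2e_1^T)/\sqrt2$, so that (3.7) holds. Let $Y_0=A(0)=\sigma e_1e_1^T$ with $\sigma\ge\mu$. An explicit Euler step for (1.4) gives

$$Y_1=\sigma(e_1+h\theta e_2)(e_1+h\theta e_2)^T,\qquad \theta=\frac{\varepsilon\sigma}{\sqrt2\,(\sigma^2+\mu^2)} .$$

The $(2,2)$ entry of $A(h)$ is zero, and hence

$$\|Y_1-A(h)\|\ge\frac{h\varepsilon}{8\sigma}\,h\varepsilon .$$

With $\varepsilon=h$, the bound (3.10) fails as $h\varepsilon/\sigma\to\infty$. Condition (3.9) therefore cannot be weakened, apart from its constant, in a theorem that covers all Runge–Kutta methods.

### 4.2. Instability of the projected equation.

Let $r=1$ and $F=\varepsilon e_2e_2^T$ with $\varepsilon>0$. Equation (1.2) has the two solutions

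$$Y(t)=\sigma e_1e_1^T,\qquad \widetilde Y(t)=(\sigma+\varepsilon t)e_2e_2^T .$$

Their distance is $\sqrt2\,\sigma$ initially and at least $\varepsilon t$ at time $t$. The projector-splitting integrator reproduces both solutions. Thus neither (1.2) nor that integrator has a Lipschitz bound uniform in $\sigma$, however small $\varepsilon>0$ is. The stability in Theorems 3.1 and 3.2(b) requires a modification of (1.2).

### 4.3. Dependence on the rank.

Consider matrices of size $(r+1)\times(r+1)$, with $F=\varepsilon I$ and $A(0)=0$. Each normal space of $\mathcal N$ is spanned by a matrix $uv^*$ with unit vectors $u,v$, so (3.7) holds.

Any Lipschitz continuous tangent field $M$ on the part of $\mathcal N$ near $0$ extends continuously to $0$. For all unit vectors $u,v$, there are matrices in $\mathcal N$ tending to $0$ whose normal space is spanned by $uv^*$. Hence $u^*M(0)v=0$, so that $M(0)=0$ and

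$$\sup\|M-F\|\ge\sqrt{r+1}\,\varepsilon .$$

Some dependence on the rank in Theorem 3.1 is therefore unavoidable for any choice of $M$. We have not tried to optimize the powers of $r$ and $d$.
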